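# Sleeping Processes and the Space Complexity of Lock-free Dynamic Hash Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lock-free hash table of Gao, Groote and Hesselink can grow and shrink, but $P$ sleeping processes can make it occupy $P$ times the size of the table. We determine how far this can be improved when memory is allocated and deallocated in whole blocks, at addresses the algorithm does not control, and deallocated memory may not be accessed.

Suppose that static memory and the private state of a process take $O(P)$ words, and that the table once held $N\gg P$ keys. Suppose that a typical lookup touches $t$ blocks and performs $F$ writes, with $1\le F\le t\le\frac12\log(N/P)$. If the key space and address space are polynomially larger than the table, sleeping readers can force it to retain
$$\Omega\big(P\,(t/F)\,(N/P)^{1/t}\big)$$
words after all keys have been deleted. For $F=0$ the bound is $\Omega(N)$. The bounds allow randomization, arbitrary encodings and arbitrary single-word primitives. In particular, space $O(n+P)$ for $n$ current keys requires $\Omega(\log(N/P))$ steps, and even that many writes, per lookup.

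A lock-free algorithm attains these bounds. It assumes random hash functions and compare-and-swap on words that hold a constant number of values, pointers and non-overflowing counters.

*Keywords & Phrases:* Hash tables, Lock-free, Memory reclamation, Lower bounds

## 1 Introduction

We study how much memory a shared hash table needs when no process may wait for another. A table protected by a lock stores $n$ keys in $O(n)$ words and has constant expected amortized cost. Without the lock, a process can fall asleep just before it accesses a block. The others must continue without deallocating that block.

### Concurrent hash tables and their memory

Gao, Groote and Hesselink [9] gave a lock-free resizable hash table with open addressing. Outside migration, its lookups touch one block and write nothing. They note that its worst-case space is $O(PM)$ for $P$ processes and table size $M$. They also note that releasing access more often trades time for space. We determine the best possible form of this trade-off.

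Split-ordered lists [17] have a bucket directory that does not shrink. The open-addressing tables of [2, 16] avoid maintenance migrations but have fixed capacity. Resizable tables such as [8, 12] rely on a separate reclamation mechanism. Hazard pointers [10, 14] bound the *number* of blocks that a sleeping process retains, but a block may be a whole bucket array. Hash tries [15] have small blocks and logarithmic depth. Interval-based reclamation [21] saves most of the writes of hazard pointers, but lets each process retain memory proportional to the peak size. It is natural to ask for one design with all these advantages. In the memory model of [9], with addresses chosen by the allocator, we show that there is none.

### Results, comparison, and limitations

Let $n$ be the current number of keys, $N$ the largest number so far, and $L=\log(N/P)$. Logarithms are binary. The *overhead* is the space needed beyond $O(n)$. Under the assumptions of Section 2, with $O(P)$ words of static and private memory and large $N/P$, we obtain the following.

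| Cost of a typical lookup | Optimal overhead |
|---|---|
| no writes | $\Theta(N)$ |
| $t$ blocks and $F$ writes, $1\le F\le t\le L/2$ | $\Theta\big(P\,(t/F)\,(N/P)^{1/t}\big)$ |
| any number of blocks and $F$ writes, $1\le F\le L/2$ | $\Theta(PL/F)$ |

Thus constant-time lookups force an overhead polynomial in the peak size, even with two processes. At constant overhead per process, hashing is asymptotically no faster than a search tree, provided $N\ge P^2$. The write per visited node that hazard pointers perform is then necessary, up to a constant factor.

The closest lower bounds that we know are these.

- The ERA theorem of Sheffi and Petrank [19] says that a reclamation scheme cannot be robust, easy to integrate and widely applicable at once. It also uses a sleeping reader, but it does not constrain a data structure designed together with its reclamation.
- Brodnik et al. [4] and Tarjan and Zwick [20] obtain space bounds for sequential resizable arrays by showing that some block must be large. Those bounds are compatible with linear space and constant time.
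- The synchronization bounds of [1] concern operations that influence one another, and do not apply to lookups.

In a pointer machine it is a familiar fact that small nodes force long paths; see [3] for an incompressibility version. Our algorithms may compute addresses from any number of words, so we first prove a counting lemma for that setting. It holds relative to any set of blocks that are already retained. This lets us add up the contributions of all the processes.

Our algorithm combines known techniques. These are the tagging and migration of [9], hazard pointers [14], one announcement for several consecutive nodes as in [5], and Barnes's cooperative execution of a sequential program [22]. Its purpose is to show that the lower bound is tight. It uses wider words than [9], and its migration is not sped up by helpers. Safety, lock-freedom and the space bound hold in all executions. The running time is analysed for executions without overlapping operations.

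### Overview of the paper

Section 2 fixes the interface and the model. Section 3 proves the lower bounds, including one that survives when accesses to deallocated memory are harmless. Section 4 presents the algorithm. Its safety is proved in Section 5 and its progress in Section 6. Section 7 concludes.

## 2 The interface

There are $P\ge2$ processes, numbered from 0. As in [9], the table represents a partial function from keys to values, and each value determines its key. The operations are *find*, *insert*, *delete* and *assign*. A process calls *getAccess* before its first operation, and we do not charge for that call.

### 2.1 The model of the heap

Shared memory consists of words of $w\ge5$ bits, divided into a static area and a heap. A *step* is one of the following:

- an arbitrary atomic read-modify-write of one word;
- *allocate*($s$), which returns a block of $s$ consecutive zeroed words at any free position;
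- *deAlloc* of an entire block.

An initialization routine may allocate blocks beforehand. Private computation, fresh private coins and a shared random oracle are free. The *space* is the size of the static area plus that of all allocated blocks.

An implementation is *safe* if, for all coin outcomes and allocator choices, it never accesses or deallocates heap memory that is not currently allocated. In the lower bounds, implementations are safe and linearizable. The only progress condition is that a process running alone completes its call.

Let $\sigma\ge P$ bound the number of words in the static area plus the private state of any one process between calls. The private state includes the identifier of the process.

### 2.2 The cost of a lookup

A step *touches* a block if it accesses, allocates or deallocates it. A step is a *write* if it changes a shared word, allocates or deallocates. A completed *find* is *$(t,F)$-cheap* if it touches at most $t$ distinct blocks and performs at most $F$ writes. We allow $t=\infty$.

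A *test of size $N$* is an experiment of the following form.

1. Process 0, running alone, inserts $N$ values with distinct keys.
2. Some other processes, one after another, start a *find*. The scheduler may put each of them to sleep at any point.
3. A further process, running alone, performs a *find* for a uniformly random stored key.

An implementation is *$(t,F)$-efficient at size $N$* if, in every such test and with every allocator, the last *find* is $(t,F)$-cheap with probability at least $1/2$. Nothing is required of the cost of updates, or of lookups that overlap updates.

### 2.3 Assumptions on the word size

Fix a constant $0<\gamma\le 1/3$. For the lower bounds we assume an integer $\lambda\ge\gamma w$ with the following properties.

- **Ax1:** The heap has at least $2^{3\lambda}$ addresses, and an address fits in a word.
- **Ax2:** In executions with at most $N$ keys, at most $2^\lambda$ words are allocated at any time.
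- **Ax3:** There are sets $V_1,\dots,V_N$ of $2^\lambda$ values each, such that values from different sets have different keys.

These hold in the usual situation: the space is polynomial in $N$, keys and addresses fill a constant fraction of a word, and $w$ is at least a sufficiently large multiple of $\log N$. Ax3 covers sets as well as arrays with fixed keys. Constants in Section 3 may depend on $\gamma$.

## 3 The lower bound

### 3.1 Main properties

Consider an execution consisting of parts 1 and 2 of a test, after which process 0 deletes all keys. Its *residue* is the total size of the blocks that are then still allocated. Put $X=N/\sigma$ and $K=6/\gamma$.

**Theorem 3.1.** *There are constants $\varepsilon>0$ and $X_0$ with the following property. Assume Ax1–Ax3 and $X\ge X_0$. Let an implementation be $(t,F)$-efficient at size $N$, where $r=\min(t,F)$ satisfies $1\le r\le\log X$. Put $\tau=\min(t,\lfloor\log X\rfloor)$. Then some input, allocator and scheduler give an expected residue of at least*
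$$\frac{\varepsilon}{16}\cdot P\cdot\frac{\tau}{r}\cdot X^{1/\tau}.$$

**Theorem 3.2.** *Assume Ax1–Ax3. Suppose that in every test of size $N$ the last find performs no write with probability at least $\delta$. Then a single process that calls getAccess and falls asleep can force an expected residue of at least $(\delta-2^{1-w})N/K-\sigma$.*

**Corollary 3.3.** *Assume Ax1–Ax3, $\sigma=O(P)$, and that $N/P$ is sufficiently large. Suppose that the expected residue is always at most $PR$, where $2\le R\le\sqrt{N/P}$. Let $T$ and $W$ bound the expected numbers of steps and of writes of the last find in all tests of size $N$. Then*
$$T=\Omega\!\left(\frac{\log(N/P)}{\log R}\right),\qquad W=\Omega\!\left(\frac{\log(N/P)}{R}\right).$$

### 3.2 How much a set of blocks can reveal

Divide $2^{3\lambda}$ heap addresses into $2^\lambda$ *regions*, each consisting of $2^\lambda$ *slots* of $2^\lambda$ words. Choose a slot $z_j$ in each region $j$ and a value $v_i$ in each set $V_i$, all uniformly and independently. We call these choices the *secret*. The input is $v_1,\dots,v_N$. The allocator places each new block at the start of slot $z_j$ of the first unoccupied region $j$. This is possible by Ax2.

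A configuration is *full* if only *getAccess*, *find* and insertions of the $v_i$ have been called, and an insertion of each $v_i$ has returned. Let $C$ be full, and let $q$ be a process that has access and is between calls. Fix the oracle and the coins for the next *find*. Every key then has a *run*: the execution of *find* for that key by $q$ alone from $C$.

For a set $S$ of blocks of $C$, write $\|S\|$ for their total size. Fix an integer $r\ge0$. For every key, stored or not, follow its run until one of three things happens.

- It returns. If the result is a value, we say that $S$ *answers* the key.
- It is about to touch a block of $C$ outside $S$. We call that block an *exit* of $S$.
- It is about to make its $(r+1)$st allocation.

**Lemma 3.4.** *For fixed oracle and coins, the following holds with probability at least $1-2^{1-w}$ over the secret. For all $C$, $q$ and $S$, the number of exits of $S$ plus the number of keys answered by $S$ is at most $K(\sigma+r+\|S\|)$.*

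*Proof.* Describe $(C,q,S)$ by listing:

- the static area and the state of $q$;
- the secret slots of the first $r$ unoccupied regions (all of them, if there are fewer), with their number;
- the address, size and contents of each block of $S$.

This takes $m\le3(\sigma+r+\|S\|)$ words.

From the description alone, a decoder can follow every run to its stopping point. In particular it can simulate the allocator, since each of the first $r$ allocations uses a listed region or one that the run itself has vacated. If the run returns $v\in V_i$, the decoder guesses $v_i=v$. If the run is about to touch an unknown heap address, lying in slot $z$ of region $j$, it guesses $z_j=z$.

On a true description all guesses are correct, by linearizability and safety. Distinct exits and distinct answered keys give distinct guesses.

Now apply the decoder to an arbitrary fixed string of $m$ words, letting it make no guesses if the string is malformed. Its guesses do not depend on the secret. If there are more than $2m/\gamma$ distinct guesses, they are all correct with probability at most $2^{-2m\lambda/\gamma}\le2^{-2mw}$. The union bound over all strings of all lengths gives $\sum_{m\ge1}2^{mw}2^{-2mw}\le2^{1-w}$. Outside this event, every true description yields at most $2m/\gamma\le K(\sigma+r+\|S\|)$ guesses. ∎

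Call the secret *good* if the conclusion of Lemma 3.4 holds. Given a set $\Pi$ of blocks of $C$, the *outer blocks* of a run are the blocks of $C$ outside $\Pi$ that it touches.

**Lemma 3.5.** *Let the secret be good, and put $m=\sigma+r+\|\Pi\|$. Consider the stored keys whose runs return, make at most $r$ allocations, and have at most $d$ outer blocks of total size at most $Q$. Their number is at most*
$$Km\,(1+16KQ/d)^d.$$
*For $d=0$ the bound is read as $Km$.*

*Proof.* For $d=0$ this is Lemma 3.4.

Next let $Q\ge d\ge1$, and put $u=Q/d$. If the outer blocks of a run have sizes $s_1,\dots,s_j$ in order of first touch, its *profile* is $(\kappa_1,\dots,\kappa_j)$, where $\kappa_i=\lceil s_i/u\rceil$. A profile is a sequence of positive integers with sum at most $2d$. Hence there are at most $4^d$ profiles.

Fix a profile. Put $S_0=\Pi$, and obtain $S_i$ from $S_{i-1}$ by adding the $i$th outer block of each run under consideration that has this profile. Every newly added block is an exit of $S_{i-1}$ and has size at most $\kappa_iu$. For $m_i=\sigma+r+\|S_i\|$, Lemma 3.4 therefore gives
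$$m_i\le m_{i-1}(1+K\kappa_iu)\le m_{i-1}\,Ku\,2^{\kappa_i}.$$
It follows that $m_j\le m(4Ku)^d$. All keys with this profile are answered by $S_j$, so there are at most $Km(4Ku)^d$ of them. Summing over the profiles gives $Km(16KQ/d)^d$.

Finally let $Q<d$. Each run has at most $\lfloor Q\rfloor$ outer blocks, of total size at most $\lfloor Q\rfloor$. The previous cases bound the count by $Km(16K)^{Q}$. Now use $(16K)^x\le1+16Kx$ for $x=Q/d\in[0,1]$, which holds by convexity. ∎

We now choose the constants. Take an integer $\tau_0\ge1$ such that $4K\tau(3/4)^\tau\le1/8$ for all $\tau\ge\tau_0$. Put
$$\eta_0=\frac1{32K\tau_0},\qquad\varepsilon=\frac{\eta_0}{64K},\qquad X_0=(2/\eta_0)^{\tau_0}.$$
With $X,t,r,\tau$ as in Theorem 3.1, we have $r\le\tau$. Put
$$B=X^{1/\tau}\ge2,\qquad Q=\varepsilon\tau B.$$
Call a stored key *light* for $\Pi$ if its run returns, touches at most $t$ blocks, makes at most $r$ allocations, and has outer blocks of total size at most $Q$.

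**Lemma 3.6.** *If the secret is good and $\|\Pi\|\le\sigma Q$, then at most $N/8$ keys are light for $\Pi$.*

*Proof.* The run of a light key has one of two properties:

(a) it touches no block of $\Pi$ and has at most $\tau$ outer blocks;

(b) it has at most $\tau-1$ outer blocks.

This is clear if $\tau=t$. Otherwise $\tau=\lfloor\log X\rfloor\ge2$ and $B<4$. Then $Q\le\tau-1$, so (b) holds.

Put $\eta=1/B+32K\varepsilon$. For positive $d\in\{\tau-1,\tau\}$ we have $1+16KQ/d\le\eta B$. Apply Lemma 3.5 with the empty set in case (a), and with $\Pi$ in case (b). The number of light keys is at most
$$K(\sigma+r)(\eta B)^\tau+K(\sigma+r+\sigma Q)(\eta B)^{\tau-1}.$$
Here $\sigma+r\le2\sigma\tau$ and $\sigma+r+\sigma Q\le\sigma\tau(2+\varepsilon B)\le2\sigma\tau\eta B$. Since $\sigma B^\tau=N$, the count is at most $4K\tau\eta^\tau N$.

If $\tau\ge\tau_0$, use $\eta\le3/4$. If $\tau<\tau_0$, then $B\ge2/\eta_0$ and hence $\eta\le\eta_0$. In both cases $4K\tau\eta^\tau\le1/8$. ∎

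### 3.3 Sleeping readers

A sleeping process retains everything that it could reach before its next write.

**Lemma 3.7.** *Let $\beta$ be an execution of process $q$ alone from a configuration $D$, in which no step except possibly the last is a write. Every block of $D$ touched by $\beta$ remains allocated in every execution from $D$ in which $q$ takes no steps.*

*Proof.* Suppose that an execution $\alpha$ from $D$, without steps of $q$, ends by deallocating such a block $b$. Let $\beta'$ be the part of $\beta$ before the step that first touches $b$. It contains no write, so $\beta'\alpha$ is also an execution from $D$. The next step of $q$ now touches $b$, which contradicts safety. ∎

**Proof of Theorem 3.1.** Cut a run after each write, and call the pieces *phases*. A phase is *fresh* if the run touches some block for the first time in it. A cheap run has at most $\min(F+1,t)\le2r$ fresh phases. It also makes at most $r$ allocations.

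Choose the secret, and let process 0 insert $v_1,\dots,v_N$. For $q=1,\dots,P-1$ in turn, do the following. Process $q$ calls *getAccess*, reaching a configuration $C_q$, and starts a *find* for a uniformly random stored key. Independently, choose $j$ uniformly from $\{1,\dots,2r\}$. Put $q$ to sleep just before the first step of its $j$th fresh phase that touches a new block. If there is no such phase, let $q$ finish.

Put $\Pi_0=\emptyset$. Obtain $\Pi_q$ from $\Pi_{q-1}$ by adding the blocks of $C_q$ that the run of $q$ first touches in the selected phase. By Lemma 3.7, these blocks remain allocated. The residue is therefore at least $\|\Pi_{P-1}\|$.

If $\|\Pi_{P-1}\|>\sigma Q$ with probability at least $1/16$, the expected residue is at least $PQ/16$, and we are done. Assume otherwise, and fix $q$. We have the following estimates.

- The run of $q$ is cheap with probability at least $1/2$, by efficiency.
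- The secret fails to be good for the coins of this run with probability at most $1/16$.
- The event $\|\Pi_{q-1}\|>\sigma Q$ has probability at most $1/16$.
- Outside these two exceptional events, the key is light for $\Pi_{q-1}$ with probability at most $1/8$. This follows from Lemma 3.6, since the index of the key is independent of the secret, the past and the coins.

So, with probability at least $1/4$, the run is cheap and its outer blocks have total size greater than $Q$. Each outer block is first touched in exactly one fresh phase, and that phase is selected with probability $1/(2r)$. Hence
$$\mathbb E\big[\|\Pi_q\|-\|\Pi_{q-1}\|\big]\ge Q/(8r).$$
Summing over $q$ gives $(P-1)Q/(8r)\ge PQ/(16r)$. Some value of the secret attains this average. ∎

**Proof of Theorem 3.2.** Choose the secret, perform the insertions, and let process 1 call *getAccess*. Let $S$ be the set of all blocks touched by those of its runs that contain no write. By Lemma 3.7, all of $S$ remains allocated while process 1 sleeps. Every stored key whose run returns without a write is answered by $S$. Lemma 3.4 with $r=0$ gives
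$$\delta N\le K(\sigma+\mathbb E\|S\|)+2^{1-w}N.\qquad∎$$

**Proof of Corollary 3.3.** We may assume $W\le T$. Put $t=\lfloor2T\rfloor$ and $F=\lfloor2W\rfloor$. By Markov's inequality, the implementation is both $(t,t)$-efficient and $(\infty,F)$-efficient. Theorem 3.2 excludes $F=0$, so $t\ge F\ge1$.

If $t\le\log X$, Theorem 3.1 gives $R\ge\varepsilon X^{1/t}/16$. If $F\le\log X$, it gives $R\ge\varepsilon\lfloor\log X\rfloor/(8F)$. These inequalities yield the two bounds. For larger $t$ or $F$ the corresponding bound is immediate. ∎

The proofs are unchanged if each reader first completes some other lookups, so amortizing over a session does not help. In particular, by Theorem 3.2, an average of $1-\Omega(1)$ writes per lookup already forces residue $\Omega(N)$ when $X$ and $w$ are large.

### 3.4 Sleeping writers

Optimistic schemes [6, 18] tolerate accesses to reclaimed memory, so Lemma 3.7 does not apply to them. The dependence on $t$ survives even if the system makes such accesses harmless.

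For this subsection only, change the model as follows. The heap is initially empty and addresses are never reused. An access to a deallocated block counts as touching it, has no effect, and returns an error. Access to memory that was never allocated remains forbidden. In place of Ax2, assume at most $2^\lambda$ allocations, each of at most $2^\lambda$ words.

**Theorem 3.8.** *In this model, let $X\ge X_0$ and $1\le t\le\log X$. There is a scheduler for the insertion of $v_1,\dots,v_N$ such that, with probability at least $1-2^{1-w}$, one of the following holds.*

1. *All $P$ processes are asleep, each holding a block of more than $\varepsilon X^{1/t}$ words that no other process can use or deallocate.*
2. *Some process completes the insertions, and for all but $N/8$ stored keys its next find, run alone, does not return within $t$ touched blocks.*

*Proof.* Use a new region for every allocation. Describe a deallocated block by its address and a mark, and count its size as 1. Lemmas 3.4–3.6 then hold with the same proofs.

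Let the processes take turns. Each calls *getAccess* and continues the list of insertions from the first one that has not returned. Put it to sleep as soon as it has allocated a block of more than $\varepsilon B$ words.

No other process can touch that block. Had the allocator chosen another slot of the same region, the other process would behave identically and would touch memory that was never allocated.

If some process completes the list, all blocks of the resulting configuration that it can touch have size at most $\varepsilon B$. Every key whose run returns within $t$ touched blocks is then light for the empty set, with $r=\tau=t$. Apply Lemma 3.6. ∎

The same scheduler, with threshold $N$, forces space $\Omega(PN)$ on any implementation that needs one block of at least $N$ words to hold $N$ values. So the bound $O(PM)$ of [9] cannot be improved for dynamically allocated contiguous tables.

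## 4 The algorithm

We use reads, writes, compare-and-swap (CAS) and atomic increments. A word holds a constant number of fields. Each field is large enough for a value, an address or a counter, and we assume that counters do not overflow. The lower bounds use only executions with $O(N+P)$ calls, so they also apply to algorithms with such counters. Hash functions are independent and fully random.

**Theorem 4.1.** *Under these assumptions, let $1\le F\le t$. There is a safe, linearizable, lock-free hash table with $\sigma=O(P)$ and the following properties.*

1. *At every moment of every execution, its space is*
$$O\big(n+P\lceil t/F\rceil(1+N/P)^{1/t}\big),$$
*where $n$ is the current and $N$ the largest number of keys so far. It need not know $N$.*
2. *It is $(t,F)$-efficient at every size.*
3. *For any fixed sequence of non-overlapping operations, lookups take $O(t)$ expected steps and updates take $O(t)$ expected amortized steps.*

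*There is also a $(1,0)$-efficient variant with space $O(N+P)$ and otherwise the same guarantees, with $t=1$.*

Together with Theorems 3.1 and 3.2, this gives the table in the introduction. For its last row, take $t=\lfloor L/2\rfloor$ here and $t=\infty$ in Theorem 3.1. From now on, put $k=\lceil t/F\rceil$.

### 4.1 Data structure

The table passes through *generations* $g=0,1,\dots$. Let $n_g$ be the number of keys present when generation $g$ starts. The generation has $M=P2^e$ cells, where the *order* $e$ is least such that $M\ge8(n_g+P)$. It uses linear probing with its own hash function $h_g$.

A cell contains a key or `none`, a value or `null`, and a bit `frozen`. A deletion sets the value to `null` and leaves the key in place, as in [13] and similar tables. Within a generation, a key therefore never leaves its cell.

The cells are stored in a *forest* of $P$ complete trees of height $d=\min(t,e)$. Write $e=e_1+\dots+e_d$, with positive parts that differ by at most one. A block on level $\ell$ has $2^{e_\ell}$ words. These are pointers if $\ell<d$ and cells if $\ell=d$. The forest has at most $2M$ words, and each block has at most $2\cdot2^{e/t}$ words. The $j$th block on level $\ell$ has the *name* $(g,\ell,j)$.

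The static variables are:

- `root[0..1][0..P-1]`, where `root[g mod 2]` points to the trees of generation $g$;
- `cnt`, a counter of successful modifications;
- `ann[0..P-1]`, one *announcement* per process;
- `ctl`, the control word.

An announcement denotes the names of at most $k$ consecutive blocks on one path, and so fits in a word. The control word contains the current generation $g$, its order, a threshold `limit`, a step number $s\ge1$, and the program counter and $O(1)$ registers of a sequential *migration program*.

A permanent work area of $O(Pk)$ words is allocated initially. Every word of `root`, of the work area and of the forests has an extra field `stamp`, initially 0. At the start, generation 0 is empty, `cnt` is 0, `limit` is $P$, and the program is idle.

### 4.2 Primary procedures

Procedure *getAccess* does nothing. All four operations use the following code, where `a` is the key, `p` is the executing process, and `[x]` is the word at address `x`.

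```
   proc operate(op, a) =
     loop
1:     c := ctl;
2:     if op ≠ find and (c is not idle or cnt ≥ c.limit) then help(c)
       elsif probe(c, a) yields (x, u) then
         (v, result) := new value and result of op applied to u.value;
3:       if v = u.value then return result end;
4:       if not u.frozen and CAS([x], u, u with key a and value v) then
5:         cnt++; return result
     end end end

   proc probe(c, a) =            (g, M, d are determined by c)
     for i := h_g(a), h_g(a)+1, ... modulo M do
6:     u := the entry of root[g mod 2] above cell i;
       for l := 1 to d do
         if k divides l-1 then
7:         ann[p] := names on the path to cell i, levels l..min(l+k-1,d);
8:         if ctl.g ≠ g then fail end
         end;
9:       x := address, in block u, of the word leading to cell i; u := [x]
       end;
10:    if ctl.g ≠ g then fail end;
       if u.key ∈ {a, none} then yield (x, u) end
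     end
```

Both `fail` and `yield` leave *probe*. Line 4 preserves the stamp.

### 4.3 Memory management and migration

When it leaves its idle state, the migration program does the following.

- **M1.** Freeze each cell of generation $g$ and then read it. Count the non-null values, obtaining $n_{g+1}$.
- **M2.** Allocate the forest of generation $g+1$ below `root[(g+1) mod 2]`, and insert these values into it.
- **M3.** Read `cnt`. The change of `ctl` that completes this read also installs generation $g+1$ and its order, and sets `limit` to the value read plus $\lfloor n_{g+1}/2\rfloor+P$. We call this change the *switch*.
- **M4.** *Retire* the blocks of generation $g$, level by level from the leaves upward. To retire a block is to append its name and address to a buffer in the work area. Perform a *sweep* whenever the buffer has $2Pk$ entries, and once at the end. Then become idle.

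A sweep reads all $P$ announcements. It then frees, and removes from the buffer, each buffered block whose name is in none of the announcements read. At most $Pk$ blocks survive. With a chained hash table of names in the work area, a sweep takes $O(Pk)$ expected instructions.

The program locates each block by walking down from `root`, so $O(1)$ registers suffice. It never reads or modifies a retired block.

A value `c` of `ctl` determines the next instruction `I(c)`. This is a read, a modification of a word by a function φ (storing a constant or setting `frozen`), an allocation, a free, or a skip. The idle state has the instruction skip and leads to M1. Let `next(c, y)` be the state after `I(c)` returns `y`, with the step number increased by one. The processes execute the program together:

```
   proc help(c) =
11:  ann[p] := name of the forest block that I(c) reads or modifies, if any;
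12:  if ctl ≠ c then return end;
13:  case I(c) of
       read x:         y := [x]
       modify x by φ:  repeat u := [x]
                       until u.stamp ≥ c.s or CAS([x], u, φ(u) with stamp c.s)
       allocate m:     y := allocate(m)
       otherwise:      skip
     end;
14:  if CAS(ctl, c, next(c, y)) then
       if I(c) = free b then deAlloc(b) end
     elsif I(c) is an allocation then deAlloc(y) end
```

### 4.4 The variant without writes

For the last sentence of Theorem 4.1, take $t=1$ and omit lines 7 and 11 and the retirements and sweeps of M4. Never decrease the order. In M2, if the relevant row of `root` already holds a forest of the required order, clear its cells by modify instructions and reuse it. Otherwise abandon that forest and allocate a new one. In M3, set `limit` to the value read plus $M/8$.

This variant never shrinks. By Theorem 3.2, it is nevertheless optimal in the worst case.

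## 5 Correctness (Safety)

### 5.1 Cooperation and deallocation

Let *interval $s$* be the period during which `ctl` has step number $s$.

**Lemma 5.1.** *(a) Instruction number $s$ takes effect exactly once if interval $s$ ends, and it does so within that interval. The exception is that the deallocation for a free instruction is carried out later, at most once. (b) The implementation is safe.*

*Proof.* We prove both claims together, by induction on the length of the execution.

(a) The process that ends interval $s$ executes lines 12–14 within it. So the result of a read is the content of the word at some moment of the interval. Of the blocks obtained for an allocation, only the winner's is published. The others remain private to their owners, who deallocate them. Only the winner carries out a free instruction.

Consider a modification of `[x]`. By (b), every helper operates on the intended block. Stamps in a block never decrease, and all stamps are below $s$ before interval $s$. When the winner leaves the loop of line 13, the stamp of `[x]` is $s$, so a CAS for this instruction has succeeded within the interval. Every later CAS for it expects a smaller stamp and fails.

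(b) A process accesses a forest block $b$ only after it has announced its name and then passed line 8 or line 12. At the moment of that test, $b$ has not been retired. For line 8, this is because its generation is current. For line 12, it is because the current instruction accesses $b$.

Any sweep that could free $b$ therefore reads the announcement after the test. So $b$ remains allocated until the process changes its announcement. This also covers the CAS in line 4.

It remains to check that *probe* uses the right addresses. The row `root[g mod 2]` is unchanged while $g$ is current, and lines 1 and 8 show that $g$ was current at line 6. The pointers inside a forest do not change after its switch. ∎

In the variant, published blocks are never deallocated. Line 8 ensures that the root entry belongs to generation $g$, so the offset in line 9 lies within the block. Hence the lemma holds there too.

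### 5.2 Atomicity

Define the abstract table by the keys and values in the cells of the current generation, ignoring `frozen`.

**Lemma 5.2.** *The implementation is linearizable.*

*Proof.* By line 10, each cell used by *probe* was read while $g$ was current. Suppose the CAS in line 4 succeeds. The cell was not frozen when it was read. Freezing raises its stamp, and stamps never decrease, so it has not been frozen since. Hence $g$ is still current.

We claim that each key occupies at most one cell of the current generation, and that all earlier cells of its probe sequence hold other keys. M2 establishes this. Line 4 preserves it, because it acts on the first cell of the probe sequence that is empty or holds the key, and keys never leave their cells.

It follows that `u.value` is the abstract value of `a` at the last execution of line 9. We linearize an operation that returns in line 3 at that read. We linearize every other operation at its successful CAS in line 4, where the cell still equals `u`.

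Freezing does not change the abstract table. Neither does the switch, since M2 copies the values after all cells have been frozen. ∎

### 5.3 Space

**Lemma 5.3.** *Line 4 succeeds at most $n_g/2+2P$ times in generation $g$.*

*Proof.* The increments that follow these successes all occur after the read of `cnt` that determined `limit` (for $g=0$, after the start). At most $\lfloor n_g/2\rfloor+P$ of them leave `cnt` below `limit`. Each process has at most one further success in the generation: after an increment that leaves `cnt` at or above `limit`, line 2 sends it to *help*. ∎

At most $2(n_g+P)\le M/4$ cells therefore hold keys. Moreover, $n\ge n_g/2-2P$ throughout the generation, so $M=O(n+P)$.

We can now prove property 1. Every allocated block belongs to one of the following groups.

- The current forest, and the forest being built or retired. These take $O(n+P)$ words. For the forest being retired, note that $n$ does not change during M4.
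- The work area, of $O(Pk)$ words.
- At most $Pk$ survivors of the last completed sweep.
- At most one block per process that it has just allocated or is about to deallocate.

Since $2^e<16(1+N/P)$ in every generation, each forest block has $O((1+N/P)^{1/t})$ words. The bound follows.

In the variant, the argument of Lemma 5.3 shows that at most $n_g+M/8+P\le M/4$ cells hold keys. At most two forests of each order are ever allocated, so their total size is $O(N+P)$. The private blocks add at most $P2^e=O(N+P)$ words.

## 6 Correctness (Progress)

### 6.1 Lock-freedom

Suppose that steps are taken forever, but from some moment on no operation completes. Each process then succeeds in line 4 at most once more, so `cnt` is eventually constant.

A migration that reads this final value in M3 sets `limit` above it. By line 2, no migration starts after that one. Every migration has finitely many instructions. Hence `ctl` is eventually constant, and so are all stamped words.

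Take a process that makes infinitely many steps. The loop in line 13 now terminates. So does *probe*, since the current generation has an empty cell. The process therefore starts a new iteration at line 1.

If it calls *help*, its CAS in line 14 succeeds, contradicting the constancy of `ctl`. Otherwise *probe* succeeds. A lookup then returns in line 3. For an update, the program is idle and no current cell is frozen, so the update returns in line 3 or line 5. This is again a contradiction.

### 6.2 Running time

Consider a fixed sequence of non-overlapping operations. The keys that enter generation $g$, and their order, are independent of $h_g$. With a fully random hash function and load at most $1/4$, linear probing inspects $O(1)$ cells in expectation [11]. Each inspection takes $O(t)$ steps.

A migration takes $O(tM+Pk)=O(tM)$ expected instructions, and a process running alone executes each in $O(1)$ steps. The migration is preceded by $\Omega(M)$ successful updates in the same generation. This proves property 3.

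In a test, lookups change nothing but announcements. Each stored key lies in the first cell of its probe sequence with probability at least $3/4$. In that case its lookup touches $d\le t$ blocks and performs at most $\lceil d/k\rceil\le F$ writes. In the variant it touches one block and writes nothing. This proves property 2 and completes the proof of Theorem 4.1. ∎

## 7 Conclusions

The space bound $O(PM)$ of [9] is unavoidable for dynamically allocated contiguous tables. Dividing the table into blocks reduces the overhead to $\Theta(N)$ if lookups do not write. One write per lookup reduces it to $\Theta(Pt(N/P)^{1/t})$ with $t$ levels of indirection. Each further factor saved at fixed $t$ costs the same factor in writes.

The lower bounds rely on whole blocks being placed at addresses outside the control of the algorithm. They do not cover page-wise remapping of virtual memory, or the interruption of a sleeping process by a signal [7]. Constant-time lookups in $O(n+P)$ space without blocking need some such addition to the model.

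We leave open whether the upper bound can be attained with one extra bit per cell and a parallel migration, as in [9].
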